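# Exact Joint Sampling Distribution of Actual and Estimated Classification Errors for Multivariate Linear Discriminant Analysis with Known or Estimated Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a classification error estimator is governed by its joint sampling distribution with the actual error. For Gaussian Linear Discriminant Analysis (LDA), Zollanvari, Braga-Neto and Dougherty found this distribution for resubstitution and leave-one-out with one feature, and proposed an approximation for several features. This paper gives the exact distribution for any number of features, with the covariance matrix either known or estimated from the sample. The formulas are integrals whose dimension does not grow with the sample size, and they cover the actual error and both estimators simultaneously. They are then used to bound the regression of the actual error on its estimate. In a balanced design, the correlation of either estimator with the actual error lies between 0 and 1/2, for every sample size, dimension and class separation. The upper bound holds for every invariant estimator, and it decreases to the sharp limit 1/3 as the dimension grows.

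**Keywords:** Classification, Error Estimation, Linear Discriminant Analysis, Sampling Distribution, Resubstitution, Leave-One-Out, Maximal Correlation.

## 1 Introduction

In biomarker studies, a classifier is usually designed and assessed on the same small sample. The investigator sees an error estimate and must decide what it says about the actual error. Simulations indicate that it often says little [2]. A mathematical answer requires the joint distribution of the two errors at finite sample size, for classifiers that use several features.

For LDA with Gaussian classes, the marginal theory is classical. John studied the distribution of the actual error [3]. Bowker represented the discriminant by simple statistics [4], and Bodnar et al. give a recent treatment of such representations [5]. Hills [6] and Moran [7] computed the expected resubstitution estimate. Schervish expanded its mean and variance by conditioning on the sample means and the pooled covariance [8]. The marginal distributions of resubstitution and leave-one-out are studied in [9].

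The joint theory begins with Zollanvari, Braga-Neto and Dougherty [1]. For one feature and $n$ sample points, they express the joint distribution through Gaussian orthant probabilities of dimension up to $n+3$ for resubstitution and $2n+3$ for leave-one-out. For several features and known covariance, they approximate it by projecting on the population Fisher direction. Later work gave exact univariate second moments [10] and double-asymptotic multivariate moments for known covariance [11]. Zollanvari and Dougherty describe the unknown-covariance problem as open even for second moments [12]. We know of no exact multivariate joint distribution for these estimators.

The present paper derives that distribution, for both known and estimated covariance. Its starting point is that the estimated and actual errors are conditionally independent given the sample Mahalanobis distance. Bates, Hastie and Tibshirani used a related invariance argument in least-squares regression, conditioning on the design matrix [13]. In their setting the correlation between the two errors tends to zero when dimension and sample size grow proportionally. We show that for LDA it need not vanish, but that in balanced designs it obeys a universal finite-sample bound.

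Section 2 fixes the notation. Section 3 reduces the joint distribution to a conditional distribution that is free of the unknown means. Sections 4 and 5 compute the latter for known and for estimated covariance. Section 6 treats conditional bounds and regression, and Section 7 concludes. The longer proofs are collected in the Appendix.

## 2 Mathematical Preliminaries

Let $X_1,\dots,X_n\in\mathbb R^p$ be independent. The first $n_0\ge2$ come from $\Pi_0$ and the remaining $n_1\ge2$ from $\Pi_1$, where $\Pi_j=N(\mu_j,\sigma_j^2\Sigma)$ and $\Sigma$ is positive definite. Write $\hat\mu_j$ for the sample means, $\hat\mu=(\hat\mu_0+\hat\mu_1)/2$, $d=\hat\mu_0-\hat\mu_1$ and $m=n-2$. LDA assigns $x$ to class 0 when

$$W(x)=(x-\hat\mu)^TS^{-1}d\ge0,$$

and to class 1 otherwise. We consider two cases.

- **Case K (known covariance).** Here $S=\Sigma$, and $p,\sigma_0,\sigma_1$ are arbitrary. This contains both the unequal-variance univariate model and the multivariate model of [1].
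- **Case E (estimated covariance).** Here $S$ is the pooled sample covariance matrix with divisor $m$, $\sigma_0=\sigma_1=1$, and $n\ge p+3$. The last condition is needed for leave-one-out to be defined.

The actual error $\varepsilon$ is the probability, given the sample, of misclassifying a new point from $\frac12\Pi_0+\frac12\Pi_1$. The resubstitution estimator $\hat\varepsilon_r$ is the fraction of sample points misclassified by $W$. The leave-one-out estimator $\hat\varepsilon_l$ is the fraction misclassified when each point in turn is withheld from training. In Case E, withholding a point also changes $S$.

The population and sample Mahalanobis distances are given by

$$\Delta^2=(\mu_0-\mu_1)^T\Sigma^{-1}(\mu_0-\mu_1)>0,\qquad T^2=d^TS^{-1}d .$$

An estimator is called *invariant* if it is unchanged when one affine map is applied to all sample points. In Case K we allow the maps that preserve Mahalanobis distance with respect to $\Sigma$. In Case E we allow all invertible affine maps. The estimator may be vector-valued and may use randomization independent of the sample. Examples are $\hat\varepsilon_r$, $\hat\varepsilon_l$, the plug-in estimator $\Phi(-T/2)$, and cross-validation and bootstrap estimators whenever their refitted classifiers are defined.

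Throughout, $\Phi$ is the standard normal distribution function, extended to an entire function, and $\varphi$ is the standard normal density in the relevant dimension. We write $e_1$ for the first coordinate vector and $\mathrm i=\sqrt{-1}$. We use coordinates in which $\Sigma=I$ and $\mu_0=-\mu_1=\Delta e_1/2$, and we ignore ties, which have probability zero.

## 3 Reduction to the Sample Mahalanobis Distance

### 3.1 Resubstitution and Leave-One-Out

Choose an orthogonal matrix $O$, depending measurably on $(d,S)$, such that $OS^{-1/2}d=Te_1$. For $X_i$ in class $j$, define the standardized residual

$$v_i=(-1)^j\sigma_j^{-1}OS^{-1/2}(X_i-\hat\mu_j).$$

Then

$$OS^{-1/2}(X_i-\hat\mu)=(-1)^j\left(Te_1/2+\sigma_jv_i\right).\tag{1}$$

Let $\mathbf v$ be the $n\times p$ matrix with rows $v_i^T$. Let $\mathcal L\subset\mathbb R^n$ be the $m$-dimensional space of vectors that sum to zero over each class.

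**Lemma 1.** *The matrix $\mathbf v$ is independent of $(\hat\mu_0,\hat\mu_1,S)$. In Case K, its columns are independent standard Gaussian vectors in $\mathcal L$. In Case E, $\mathbf v/\sqrt m$ is a uniformly distributed orthonormal $p$-frame in $\mathcal L$.*

*Proof.* See Appendix.

Put $\kappa_j=n_j/(n_j-1)$ and

$$D_j(t)=(\kappa_j^2-1)I+\eta\,\kappa_jt^2(I-e_1e_1^T),\tag{2}$$

where $\eta=0$ in Case K and $\eta=1/m$ in Case E. The next lemma rests on the usual rank-one update for leave-one-out [14].

**Lemma 2.** *Let $X_i$ belong to class $j$, and let $t=T/\sigma_j$. Then $X_i$ is*

- *a resubstitution error if and only if $t^2+2tv_{i1}<0$;*
- *a leave-one-out error if and only if $t^2+2tv_{i1}<v_i^TD_j(t)v_i$.*

*For almost every fixed $\mathbf v$, both estimators are nonincreasing functions of $T$.*

*Proof.* See Appendix.

### 3.2 Actual Error

Define

$$\tau_j=\frac{\sigma_j^2}{n_j},\qquad \tau=\tau_0+\tau_1,\qquad \beta=\frac{\tau_0-\tau_1}{2\tau},\qquad s^2=\frac{\tau_0\tau_1}{\tau},$$

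$$\varepsilon_\gamma(b)=\frac12\Phi\!\left(\frac{b-\gamma\Delta/2}{\sigma_0}\right)+\frac12\Phi\!\left(\frac{-b-\gamma\Delta/2}{\sigma_1}\right).\tag{3}$$

Take the following mutually independent variables.

- In both cases, $Z_1,Z_2\sim N(0,1)$ and $Y\sim\chi^2_{p-1}$.
- In Case E, $J\sim\chi^2_{n-p-1}$, $V>0$ with $V^2\sim\mathrm{Beta}\big(\frac{n-p}2,\frac{p-1}2\big)$, and $\Xi$, the first coordinate of a uniform unit vector in $\mathbb R^{p-1}$.

In Case K, set $J=m$, $V=1$ and $\Xi=0$. If $p=1$, set $Y=0$, $V=1$ and $\Xi=0$. Finally, let

$$
\begin{aligned}
R&=\sqrt{(\Delta+\sqrt\tau Z_1)^2+\tau Y},& C&=(\Delta+\sqrt\tau Z_1)/R,\\
\Gamma&=VC+\Xi\sqrt{(1-V^2)(1-C^2)},& B&=\beta(RV-\Delta\Gamma).
\end{aligned}\tag{4}
$$

The following representation is of the type found in [4, 5].

**Lemma 3.** *The pair $(T,\varepsilon)$ has the distribution of $\big(R\sqrt{m/J},\ \varepsilon_\Gamma(B+sZ_2)\big)$.*

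*Proof.* See Appendix.

### 3.3 Joint Distribution and Joint Density

By (1), an invariant estimator is a function of $T$, $\mathbf v$ and its own randomization. By Lemma 1, the last two are independent of $(T,\varepsilon)$. Moreover, $\Gamma\neq0$ almost surely. The derivative $\varepsilon_\Gamma'$ is then half the difference of two distinct normal densities, so it has at most two zeros, and we may change variables from $Z_2$ to $\varepsilon$ on each interval of monotonicity. This proves the following theorem.

**Theorem 1.** *In Cases K and E, every invariant estimator $\hat\varepsilon$ is conditionally independent of $\varepsilon$ given $T$. The conditional distribution $K(\mathcal A\mid t)=P(\hat\varepsilon\in\mathcal A\mid T=t)$ does not depend on $\mu_0,\mu_1$, nor on $\Sigma$ in Case E, and*

$$P(\hat\varepsilon\in\mathcal A,\ \varepsilon<z)=E\Big[K\big(\mathcal A\mid R\sqrt{m/J}\big)\,I_{\{\varepsilon_\Gamma(B+sZ_2)<z\}}\Big].\tag{5}$$

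*The corresponding density in $z$ is, almost everywhere,*

$$E\Bigg[K\big(\mathcal A\mid R\sqrt{m/J}\big)\sum_{b:\ \varepsilon_\Gamma(b)=z}\frac{\varphi((b-B)/s)}{s\,|\varepsilon_\Gamma'(b)|}\Bigg].\tag{6}$$

Once the roots of $\varepsilon_\Gamma(b)=z$ are located, $Z_2$ integrates out of (5) in terms of $\Phi$. The remaining expectation involves at most two scalar variables in Case K and five in Case E. The next two sections determine $K$ for the pair $(\hat\varepsilon_r,\hat\varepsilon_l)$. Its values are the coefficients of the polynomial

$$G(x,y\mid t)=E\big[x^{n\hat\varepsilon_r}\,y^{n\hat\varepsilon_l}\mid T=t\big].\tag{7}$$

## 4 Known-Covariance Case

### 4.1 Resubstitution and Leave-One-Out

Let

$$F_p(u;\lambda)=e^{-\lambda/2}\sum_{k\ge0}\frac{(\lambda/2)^k}{k!}P(\chi^2_{p+2k}\le u)$$

be the noncentral chi-square distribution function, which is entire in $\lambda$. For $j=0,1$, let $\omega\sim N(0,I_p/n_j)$ and $c_j=t/\{\sigma_j(\kappa_j^2-1)\}$, and define

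$$a_j=\Phi\Big(-\frac{t}{2\sigma_j}-\mathrm i\omega_1\Big),\qquad b_j=1-F_p\big(\kappa_j^2c_j^2;\ c_j^2-2\mathrm ic_j\omega_1-|\omega|^2\big).\tag{8}$$

**Theorem 2.** *In Case K, for all $p\ge1$ and $n_0,n_1\ge2$,*

$$G(x,y\mid t)=\prod_{j=0}^1E\Big[\big(1-b_j+y(b_j-a_j)+xy\,a_j\big)^{n_j}\Big].\tag{9}$$

*The expectations converge absolutely. In particular,*

$$P\Big(\hat\varepsilon_r=\frac kn\,\Big|\,T=t\Big)=\sum_{\substack{k_0+k_1=k\\0\le k_j\le n_j}}\ \prod_{j=0}^1\binom{n_j}{k_j}E\big[a_j^{k_j}(1-a_j)^{n_j-k_j}\big],\tag{10}$$

*and the same formula holds for $\hat\varepsilon_l$ with $b_j$ in place of $a_j$.*

*Proof.* See Appendix.

Each expectation in (10) is a single integral. For leave-one-out it is at most a double integral, over $\omega_1$ and $|\omega|^2-\omega_1^2$. The exact joint distribution therefore requires at most three nested integrations for resubstitution and four for leave-one-out, whatever the values of $n$ and $p$. For $p=1$, these formulas replace the orthant probabilities in Theorems 1–8 of [1].

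The proof conditions by Fourier inversion, a device due to Bartlett [15]. The use of $\Phi$ at complex arguments for equicorrelated normal variables appears in [16].

### 4.2 Comparison with the Projection Approximation

Let $\sigma_0=\sigma_1=1$ and $n_0=n_1$, and keep $p$ and $\Delta$ fixed. Then $B=0$, $s^2=1/n$ and $n(1-C)\to2Y/\Delta^2$. Expanding (3) at $(\gamma,b)=(1,0)$ gives a limit of the classical kind [17]:

$$n\big(\varepsilon-\Phi(-\Delta/2)\big)\ \xrightarrow{d}\ \varphi(\Delta/2)\Big(\frac Y\Delta+\frac{\Delta Z_2^2}4\Big).$$

The approximation in [1] uses the univariate distribution with the same $\Delta$, and so omits $Y$. For every $p\ge2$, the Kolmogorov distance between the approximate and exact distributions of $\varepsilon$ thus has a positive limit. A larger sample does not remove the discrepancy.

## 5 Estimated-Covariance Case

The residuals now satisfy the further constraint $\sum_iv_iv_i^T=mI$, which couples the two classes. We state the result in a working dimension $q$, with $D_j(t)$ taken to be $q\times q$.

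For a complex symmetric matrix $\Lambda$ with positive definite real part, put

$$\mathcal G(\Lambda,h)=(\det\Lambda)^{-1/2}\exp\big(\tfrac12h^T\Lambda^{-1}h\big),$$

using the analytic branch that is positive for real $\Lambda$. For $\omega\in\mathbb R^q$ and a real symmetric $q\times q$ matrix $\Theta$, define

$$L(D)=\frac1{2\pi\mathrm i}\ \mathrm{p.v.}\!\int_{1-\mathrm i\infty}^{1+\mathrm i\infty}e^{\zeta t^2}\,\mathcal G\big(I-\mathrm i\Theta+2\zeta D,\ \mathrm i\omega+2\zeta te_1\big)\frac{d\zeta}\zeta,\tag{11}$$

$$\Psi_j(\omega,\Theta)=xy\,\mathcal G(I-\mathrm i\Theta,\mathrm i\omega)+y(1-x)L(0)+(1-y)L(D_j(t)),\tag{12}$$

$$\mathcal I_\delta(x,y)=\int e^{-\frac{\mathrm im}2\operatorname{tr}\Theta-\delta\operatorname{tr}\Theta^2}\prod_{j=0}^1\Big[\int_{\mathbb R^q}\Psi_j(\omega,\Theta)^{n_j}e^{-\delta|\omega|^2}d\omega\Big]d\Theta.\tag{13}$$

**Theorem 3.** *In Case E, with $q=p$,*

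$$G(x,y\mid t)=\lim_{\delta\downarrow0}\frac{\mathcal I_\delta(x,y)}{\mathcal I_\delta(1,1)}.\tag{14}$$

*For resubstitution alone ($y=1$), the formula holds with $q=1$, whatever the value of $p$. If $n\ge2q+6$, the integral (13) converges absolutely at $\delta=0$, and no limit is needed.*

*Proof.* See Appendix.

For resubstitution, writing $\lambda=1-\mathrm i\Theta$, (12) becomes

$$\Psi_j=\lambda^{-1/2}e^{-\omega^2/(2\lambda)}\Big[1+(x-1)\,\Phi\Big(-\frac{t\sqrt\lambda}2-\frac{\mathrm i\omega}{\sqrt\lambda}\Big)\Big].$$

The conditional distribution of $\hat\varepsilon_r$ is thus given by two nested scalar integrations, and it is the same in every dimension.

For leave-one-out, the integrand over $\Theta$ is invariant under conjugation by orthogonal matrices that fix $e_1$. The lower right block of $\Theta$ may therefore be taken to be $\operatorname{diag}(\theta_2,\dots,\theta_p)$, with Jacobian weight $\prod_{a<b}|\theta_a-\theta_b|$. This leaves $3p$ nested integrations, independently of $n$.

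## 6 Conditional Bounds and Regression for the Actual Error Given the Estimated Error

Dividing (5) by $P(\hat\varepsilon\in\mathcal A)$, when this is positive, gives the exact conditional distribution of $\varepsilon$. Its quantiles and its mean are the conditional bounds and the regression that [1] approximated for $p>1$. For a common covariance matrix, they depend on the populations only through $\Delta$.

The regression curves computed in [1] are nearly flat. We now prove a general result of this kind. Call the design *balanced* if $\tau_0=\tau_1$. For a common covariance matrix this means $n_0=n_1$. We first determine the sign of the dependence.

**Theorem 4.** *In Cases K and E with a balanced design, let $\hat\varepsilon$ be $\hat\varepsilon_r$ or $\hat\varepsilon_l$. For all $k$ and $z$,*

$$P(\hat\varepsilon\le k/n,\ \varepsilon<z)\ \ge\ P(\hat\varepsilon\le k/n)\,P(\varepsilon<z).$$

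*In particular, $\operatorname{Cov}(\hat\varepsilon,\varepsilon)\ge0$.*

*Proof.* See Appendix.

This is positive quadrant dependence in the sense of Lehmann [18]. To bound its strength, let $\rho^*(\cdot,\cdot)$ denote maximal correlation: the supremum of the correlation between square-integrable functions of the two arguments. Put

$$\rho_p=\frac12\quad(p\le3),\qquad \rho_p=\frac{\sqrt{p-1}}{2\sqrt{p-2}+\sqrt{p-3}}\quad(p\ge4).$$

For $p\ge4$ these numbers decrease to $1/3$. For example, $\rho_4<0.453$ and $\rho_{10}<0.362$.

**Lemma 4.** *If $X\sim N(\theta e_1,I_p)$ with $\theta>0$, then $\rho^*(|X|,\,X/|X|)\le\rho_p$. For $p=1$, this maximal correlation tends to $\sqrt{1-\pi/4}$ as $\theta\to\infty$.*

*Proof.* See Appendix.

**Theorem 5.** *In Cases K and E with a balanced design, every invariant estimator satisfies*

$$\rho^*(\hat\varepsilon,\varepsilon)\le\rho_p\le\tfrac12.\tag{15}$$

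*The limit $1/3$ of $\rho_p$ is best possible. No constant below $\sqrt{1-\pi/4}>0.46$ can replace $1/2$ for all $p$.*

*Proof.* See Appendix.

Maximal correlation is the norm of conditional expectation on centered square-integrable functions. Hence (15) gives

$$
\begin{aligned}
\operatorname{Var}\big(E[\varepsilon\mid\hat\varepsilon]\big)&\le\rho_p^2\operatorname{Var}(\varepsilon),\\
E\big[(\hat\varepsilon-\varepsilon)^2\big]&\ge(1-\rho_p^2)\operatorname{Var}(\varepsilon),\\
\operatorname{Var}\big(P(\varepsilon<z\mid\hat\varepsilon)\big)&\le\rho_p^2\,P(\varepsilon<z)\,P(\varepsilon\ge z),
\end{aligned}
$$

where the second line is for scalar $\hat\varepsilon$. Thus no combination of invariant estimators, linear or not, explains more than a quarter of the variance of the actual error. In high dimension the bound approaches one ninth.

## 7 Conclusion

Theorems 1–3 give the exact joint distribution of the actual, resubstitution and leave-one-out errors of Gaussian LDA in every dimension, for known and for estimated covariance. Theorems 4 and 5 show that in balanced designs the dependence between estimated and actual errors is nonnegative and uniformly weak.

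Some limitations remain. For leave-one-out with estimated covariance, the number of integrations grows with $p$. Unequal class covariances are covered only in Case K, and only when they are proportional. Theorems 4 and 5 are proved only for balanced designs, whereas Theorems 1–3 need no balance.

## Appendix

### Proof of Lemma 1

The matrix $\mathbf r$ with rows $(-1)^j(X_i-\hat\mu_j)^T/\sigma_j$ is independent of the sample means. Its columns are independent standard Gaussian vectors in $\mathcal L$.

In Case E, $\mathbf r^T\mathbf r=mS$. Orthogonal maps of $\mathcal L$ preserve both $S$ and the law of $\mathbf r$, and they act transitively on frames. So $\mathbf rS^{-1/2}/\sqrt m$ is a uniform frame, given $S$.

In both cases, $\mathbf rS^{-1/2}$ therefore has the stated law given $(\hat\mu_0,\hat\mu_1,S)$. That law is invariant under right multiplication by a fixed orthogonal matrix, and $\mathbf v=\mathbf rS^{-1/2}O^T$. ∎

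### Proof of Lemma 2

The resubstitution condition follows from (1).

For leave-one-out, apply the map (1), multiply by $(-1)^j/\sigma_j$, and write $v=v_i$ and $g=\eta\kappa_j$. The point $X_i$ differs from the mean of the other class by $v+te_1$, and from the mean of the rest of its own class by $\kappa_jv$. The matrix used by the refitted classifier is a positive multiple of $I-gvv^T$. It is almost surely positive definite; in Case E this is because $n-3\ge p$. Thus $1-g|v|^2>0$, and

$$M=(I-gvv^T)^{-1}=I+\frac{gvv^T}{1-g|v|^2}.$$

An error occurs exactly when $(v+te_1)^TM(v+te_1)<\kappa_j^2v^TMv$. Multiplying by $1-g|v|^2$ gives

$$\big[1-g(|v|^2-v_{i1}^2)\big]t^2+2v_{i1}t-(\kappa_j^2-1)|v|^2<0,$$

which is the stated condition. This quadratic in $t$ has a positive leading coefficient and a negative constant term. For $t>0$, it is therefore negative exactly below its positive root. The resubstitution condition reads $t<-2v_{i1}$. Both error indicators are thus nonincreasing in $t$. ∎

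### Proof of Lemma 3

Since $d\sim N(\Delta e_1,\tau I)$, we may take $R=|d|$, $U=d/R$ and $C=U_1$. Regressing $\hat\mu$ on $d$ gives

$$\hat\mu=\beta(d-\Delta e_1)+sN,$$

where $N$ is standard normal and independent of $(d,S)$. Let $w=S^{-1}d/|S^{-1}d|$. Then $\varepsilon=\varepsilon_{w_1}(w^T\hat\mu)$ and

$$w^T\hat\mu=\beta(R\,w^TU-\Delta w_1)+sZ_2,$$

where $Z_2=w^TN$ is standard normal and independent of $(d,S)$. In Case K, $w=U$ and $T=R$, so the proof is complete. In Case E with $p=1$, we have $w=U$ and take $J=mS$.

In Case E with $p\ge2$, condition on $d$. Partition the Wishart matrix $A=mS$ in an orthonormal basis that begins with $U$. We use the following standard facts [19, Theorems 3.2.10 and 3.2.12].

- The variable $J=A_{11}-A_{12}A_{22}^{-1}A_{21}$ is $\chi^2_{n-p-1}$ and is independent of $(A_{21},A_{22})$.
- We have $A_{21}=A_{22}^{1/2}g$, with $g$ standard normal and independent of $A_{22}\sim W_{p-1}(m,I)$.
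- The ratio $|g|^2/(g^TA_{22}^{-1}g)$ is $\chi^2_{n-p}$ and is independent of $g$.

Hence $b=A_{22}^{-1}A_{21}$ is spherically symmetric and independent of $J$. Its squared length is a ratio $\chi^2_{p-1}/\chi^2_{n-p}$ of independent variables. In the chosen basis, $A^{-1}U=J^{-1}(1,-b^T)^T$. So $T^2=mR^2/J$, and $V=w^TU=(1+|b|^2)^{-1/2}$ has the stated law.

The component of $w$ orthogonal to $U$ has a uniform direction, independent of $(J,V)$. The component of $e_1$ orthogonal to $U$ has length $\sqrt{1-C^2}$. Therefore $w_1=\Gamma$. The conditional law of $(J,V,\Xi)$ does not depend on $d$, which gives the required independence. ∎

### Proof of Theorem 2

By Lemma 1, the residuals of the two classes are independent. Consider one class, of size $N$. Its residuals $v_1,\dots,v_{N-1}$ have density $(2\pi N)^{p/2}\prod_{i=1}^N\varphi(v_i)$, where $v_N=-\sum_{i<N}v_i$.

For bounded $f$, we have $f\varphi\in L^1\cap L^2$. As $N\ge2$, Parseval's identity gives

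$$E\prod_{i=1}^Nf(v_i)=(2\pi N)^{p/2}(f\varphi)^{*N}(0)=\Big(\frac N{2\pi}\Big)^{p/2}\int\Big[\int f(v)e^{\mathrm i\omega^Tv}\varphi(v)\,dv\Big]^Nd\omega,$$

with absolute convergence. The inner integral equals $e^{-|\omega|^2/2}\tilde f(\mathrm i\omega)$, where $\tilde f$ is the entire extension of $\nu\mapsto\int f(v)\varphi(v-\nu)\,dv$. Thus

$$E\prod_{i=1}^Nf(v_i)=E\big[\tilde f(\mathrm i\omega)^N\big],\qquad \omega\sim N(0,I/N).\tag{16}$$

By Lemma 2, the resubstitution error region of class $j$ is the half-space $e_1^Tv<-t/(2\sigma_j)$. Completing the square shows that the leave-one-out error region is $|v-c_je_1|>\kappa_jc_j$. It contains the half-space, since $D_j$ is positive definite.

For real $\nu$, the $N(\nu,I)$ probabilities of these regions are

$$\Phi\big(-t/(2\sigma_j)-\nu_1\big)\qquad\text{and}\qquad 1-F_p\big(\kappa_j^2c_j^2;\ c_j^2-2c_j\nu_1+\nu^T\nu\big).$$

Their values at $\nu=\mathrm i\omega$ are $a_j$ and $b_j$. Apply (16) with $f=xy$ on the half-space, $f=y$ on the rest of the leave-one-out error region, and $f=1$ elsewhere. This gives (9), and comparing coefficients gives (10). ∎

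### Proof of Theorem 3

Define

$$f_j(v)=xy+y(1-x)I_{\{t^2+2te_1^Tv>0\}}+(1-y)I_{\{t^2+2te_1^Tv>v^TD_j(t)v\}}.$$

By Lemmas 1 and 2, $G=E\prod_if_{j(i)}(v_i)$, where $j(i)$ is the class of $X_i$. If $y=1$, only the first column of $\mathbf v$ enters. That column is $\sqrt m$ times a uniform 1-frame, so we may then take $q=1$. In either case $m>q$.

We first show that

$$\Psi_j(\omega,\Theta)=\int f_j(v)\,e^{\mathrm i\omega^Tv+\mathrm iv^T\Theta v/2}\varphi(v)\,dv.\tag{17}$$

For real $a\neq0$, the integral $(2\pi\mathrm i)^{-1}\int_{1-\mathrm i\ell}^{1+\mathrm i\ell}e^{\zeta a}\,d\zeta/\zeta$ tends to $I_{\{a>0\}}$ as $\ell\to\infty$. It equals

$$\frac{e^a}{\pi}\int_0^\ell\frac{\cos ua+u\sin ua}{1+u^2}\,du,$$

so it is bounded by an absolute constant times $e^a$, because the sine integral is bounded. Take $a=t^2+2te_1^Tv-v^TDv$, with $D$ positive semidefinite. Then $e^a\varphi(v)$ is integrable. Dominated convergence and the Gaussian integral identify $L(D)$ as the transform of $I_{\{a>0\}}$. This proves (17).

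Now let $u_1,\dots,u_n$ be independent $N(0,I_q)$ vectors, with class sums $s_0,s_1$. Put $M=\sum_iu_iu_i^T$ and $H=(s_0,s_1,M)$. The matrix $A=M-\sum_js_js_j^T/n_j$ is $W_q(m,I)$ and is independent of the sums. So $H$ has a density $h$ that is continuous and positive near $H_0=(0,0,mI)$.

As in Lemma 1, we may write

$$u_i=s_{j(i)}/n_{j(i)}+(A/m)^{1/2}v_i,$$

where $\mathbf v/\sqrt m$ is a uniform $q$-frame independent of $H$. Integrating over $\mathbf v$ defines a bounded version $g(H)$ of $E[\prod_if_{j(i)}(u_i)\mid H]$, with $g(H_0)=G$.

Each $v_i$ is distributed as a multiple of the first $q$ coordinates of a uniform unit vector in $\mathbb R^m$. Since $m>q$, it has a Lebesgue density. The discontinuities of $f_j$ form a null set, so $g$ is continuous at $H_0$ by dominated convergence.

By (17), the Fourier transform of the integrable function $gh$, under the pairing $\sum_j\omega_j^Ts_j+\operatorname{tr}(\Theta M)/2$, is $\prod_j\Psi_j(\omega_j,\Theta)^{n_j}$. Hence $\mathcal I_\delta(x,y)$ is a fixed positive constant times a Gaussian mollification of $gh$, evaluated at $H_0$. It converges to that constant times $G\,h(H_0)$. For $x=y=1$ we have $g=1$, and (14) follows.

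If $n\ge2q+6$, split the sample into two groups, each containing both classes and at least $q+3$ points. Within each group the Wishart matrix has at least $q+1$ degrees of freedom. The corresponding function $gh$ is then bounded and integrable, so its Fourier transform is in $L^2$. The product of the two transforms is $\prod_j\Psi_j^{n_j}$, which is therefore integrable. ∎

### Proof of Theorem 4

In a balanced design, $B=0$. By Lemmas 1–3, we may realize $\hat\varepsilon$ as a function of $(R,J,\mathbf v)$ and $\varepsilon$ as a function of $(C,V,\Xi,Z_2)$. They are independent given $R$. By Lemma 2, $P(\hat\varepsilon\le k/n\mid R=r)$ is nondecreasing in $r$. We show the same for $P(\varepsilon<z\mid R=r)$.

By (3), the function $h(\gamma)=P(\varepsilon_\gamma(sZ_2)<z)$ is nondecreasing. We claim that $E[h(w_1)\mid U=u]$ is a nondecreasing function of $u_1$, with $w$ and $U$ as in the proof of Lemma 3. This is immediate when $w=U$.

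Otherwise, the law of $V$ shows that, given $U=u$, the density of $w$ on the sphere is $\chi(w^Tu)$, where $\chi(a)\propto a_+^{\,n-p-1}$ is nondecreasing. We use the standard two-point reflection argument. Suppose $u\neq u'$ and $u_1\ge u_1'$. Let $w^*$ be the reflection of $w$ in the hyperplane $(u-u')^\perp$. The difference between the conditional expectations at $u$ and $u'$ is

$$\int_{w^T(u-u')>0}\big[h(w_1)-h(w_1^*)\big]\big[\chi(w^Tu)-\chi(w^Tu')\big]\,dw.$$

Both factors are nonnegative on this half-sphere, which proves the claim.

Given $R=r$, the density of $U$ is proportional to $e^{r\Delta u_1/\tau}$. So $C$ is stochastically increasing in $r$, and $P(\varepsilon<z\mid R=r)$ is nondecreasing. Two nondecreasing functions of $R$ have nonnegative covariance, which gives the inequality. Integrating it over both thresholds (Hoeffding's covariance identity) gives $\operatorname{Cov}(\hat\varepsilon,\varepsilon)\ge0$. ∎

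### Proof of Lemma 4

In this proof, $R=|X|$, $U=X/R$, $C=U_1$ and $\rho=\rho^*(R,U)$.

*Step 1: a general bound for $p\ge2$.* Let $A(k)$ be the mean of $u_1$ under the density proportional to $e^{ku_1}$ on the unit sphere. Its variance is $A'(k)>0$. The normalizing constant $M(k)$ satisfies $M''+(p-1)M'/k=M$, so $A'=1-A^2-(p-1)A/k$. For $y=kA$ and $H=k^2A'$, this gives

$$ky'=y+H,\qquad kH'=(p-1)y-(2y+p-3)H.\tag{18}$$

Also, $y\sim H\sim k^2/p$ as $k\to0$.

We prove that, for any $C^1$ function $\alpha(k)\le1$ and any $\lambda>0$,

$$H\le\lambda\mathcal D\ \text{ on }(0,\infty)\ \Longrightarrow\ \rho^2\le\lambda,\qquad\text{where }\ \mathcal D=p-1+k\alpha'+\alpha(p-2+y-\alpha).\tag{19}$$

The argument combines an integration by parts familiar from proofs of the Brascamp–Lieb inequality [20] with a Hardy-type inequality.

The density $\pi_R$ of $R$ has logarithmic derivative

$$b(r)=(p-1)/r-r+\theta A(\theta r).$$

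The conditional density of $R$ given $U$ has logarithmic derivative

$$b_U(r)=(p-1)/r-r+\theta C.$$

Take $f\in C_c^\infty(0,\infty)$ with $Ef(R)=0$ and $Ef(R)^2=1$. Such functions are dense among the centered unit vectors of $L^2(\pi_R)$. The function $h(r)=\pi_R(r)^{-1}\int_0^rf\pi_R$ also lies in $C_c^\infty(0,\infty)$, and $f=h'+bh$. Evaluating all functions at $R$, put

$$\xi=h'+b_Uh=f+\zeta,\qquad \zeta=\theta\,\big(C-A(\theta R)\big)\,h.$$

Integration by parts gives $E[\xi\mid U]=0$. Also $E[\zeta\mid R]=0$, so $E[f\xi]=1$ and $E\xi^2=1+E\zeta^2$. Since $\xi$ is orthogonal to all functions of $U$, Bessel's inequality yields

$$E\big(E[f\mid U]^2\big)\le1-\frac1{E\xi^2}=\frac{E\zeta^2}{E\xi^2}.\tag{20}$$

The numerator is $E[H(\theta R)h^2/R^2]$. Integrating by parts given $U$, the denominator is

$$E\xi^2=E\big[h'^2-b_U'h^2\big]=E\big[h'^2+\big(1+(p-1)/R^2\big)h^2\big].$$

Let $\psi(r)=\alpha(\theta r)/r$. Expanding $E(h'+\psi h)^2\ge0$ and integrating by parts gives $Eh'^2\ge E[(\psi'+b\psi-\psi^2)h^2]$. Therefore

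$$E\xi^2\ge E\Big[\big(\mathcal D(\theta R)+(1-\alpha(\theta R))R^2\big)\frac{h^2}{R^2}\Big]\ge E\Big[\mathcal D(\theta R)\frac{h^2}{R^2}\Big].$$

With (20), this proves (19).

*Step 2: $p\ge4$.* Take $\alpha=1$, so that $\mathcal D=y+2p-4$. By (18), $F=kH'$ is positive for small $k$. At a first zero of $F$ we would have

$$H=\frac{(p-1)y}{2y+p-3}<\frac{p-1}2,\qquad F'=(p-1-2H)y'>0,$$

which is impossible. So $F>0$ everywhere. By (18) and the Cauchy–Schwarz inequality,

$$\frac H{\mathcal D}\le\frac{(p-1)y}{(2y+p-3)(2p-4+y)}\le\frac{p-1}{\big(2\sqrt{p-2}+\sqrt{p-3}\big)^2}=\rho_p^2.$$

*Step 3: $p=3$.* Take $\alpha=1$ again. Here $A=\coth k-1/k$, so $H=1-k^2/\sinh^2k$ and $\mathcal D=1+k\coth k$. With $u=2k$,

$$4(\mathcal D-4H)\sinh^2k=u\sinh u+4u^2-6(\cosh u-1)\ge u^2\Big(2-\frac{u^2}{12}+\frac{u^6}{20160}\Big),$$

because all omitted Taylor coefficients are positive. By the arithmetic–geometric mean inequality, $1+1+u^6/20160\ge3u^2/20160^{1/3}\ge u^2/12$. Thus $H\le\mathcal D/4$.

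*Step 4: $p=2$.* Put $Q=y/H$, so that $Q(0+)=1$. By (18),

$$kQ'=1+2yQ-Q^2,\qquad ky'=y(1+1/Q).$$

Let $Q_0=1+y/2+y^2/6$, and let a dot denote $d/dy$. Then $k(Q-Q_0)'=\mathcal F(y,Q)$, where

$$\mathcal F(y,Q)=1+2yQ-Q^2-y\dot Q_0\,(1+1/Q).$$

For $0<y\le3$,

$$\frac{Q_0\,\mathcal F(y,Q_0)}y=Q_0\Big(1+\frac{5y}{12}+\frac{y^2}6-\frac{y^3}{36}\Big)-\dot Q_0(1+Q_0)\ge\frac{y^2}8+\frac{y^3}{72}>0.$$

Near $(0,1)$, $\mathcal F$ is decreasing in $Q$. So for small $k$, the inequality $Q\le Q_0$ forces $(Q-Q_0)'>0$. Since $Q-Q_0\to0$ as $k\to0$, it follows that $Q>Q_0$ for small $k$. The last display then excludes a first crossing with $y\le3$.

At $y=3$ we have $Q_0=4$. At any later point where $Q=4$, we would have $kQ'=8y-15>0$. Hence

$$H\le y/Q_0\quad(y\le3),\qquad H\le y/4\quad(y\ge3).$$

Take $\alpha=1-(3-y)_+^2/5$. For $y\ge3$, we have $\mathcal D=y\ge4H$. For $y\le3$, using $k\alpha'=\dot\alpha(y+H)$ and $\dot\alpha<4$,

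$$\mathcal D-4H\ge1+y\dot\alpha+\alpha(y-\alpha)-\frac{(4-\dot\alpha)y}{Q_0}=\frac{(3-y)\,\mathcal P(y)}{150\,Q_0},$$

where

$$
\begin{aligned}
\mathcal P(y)&=y^5-y^4+6y^3-10y^2-9y+18\\
&=(y-1)(y^4-1)+(y-1.4)^2(6y+6.8)+(3.672-0.72y).
\end{aligned}
$$

All three terms are nonnegative on $[0,3]$. Thus $H\le\mathcal D/4$.

*Step 5: $p=1$.* Now $U=\pm1$ and $E[U\mid R]=\tanh\theta R$. With $Z$ standard normal,

$$1-\rho^2=\frac{E\operatorname{Var}(U\mid R)}{\operatorname{Var}U}=\frac{e^{-\theta^2/2}\,E\operatorname{sech}\theta Z}{4\Phi(\theta)\Phi(-\theta)}.$$

We use the classical identities

$$\operatorname{sech}a=\int_0^\infty\cos(ax)\operatorname{sech}\frac{\pi x}2\,dx,\qquad \Phi(\theta)\Phi(-\theta)=\frac1\pi\int_0^1\frac{e^{-\theta^2(1+x^2)/2}}{1+x^2}\,dx.$$

The second can be checked by differentiating in $\theta$. With $\lambda=\theta^2/2$, they give

$$1-\rho^2=\frac\pi4\cdot\frac{\int_0^\infty e^{-\lambda x^2}\operatorname{sech}(\pi x/2)\,dx}{\int_0^1e^{-\lambda x^2}(1+x^2)^{-1}\,dx}.$$

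This tends to $\pi/4$ as $\theta\to\infty$, which is the stated limit.

To obtain $\rho^2\le1/4$, we need $\int_0^\infty e^{-\lambda x^2}F(x)\,dx\ge0$, where

$$F(x)=\operatorname{sech}\frac{\pi x}2-\frac3\pi\,\frac{I_{\{x\le1\}}}{1+x^2}.$$

Since $e^{-\lambda x^2}=\lambda^2\int_0^\infty(u-x^2)_+e^{-\lambda u}\,du$, it suffices to show that

$$N(u)=\int_0^\infty(u-x^2)_+F(x)\,dx\ge0\qquad\text{for all }u>0.$$

The product formula for $\cosh$ gives

$$(1+x^2)\operatorname{sech}\frac{\pi x}2=\prod_{j\ge1}\Big(1+\frac{x^2}{(2j+1)^2}\Big)^{-1}\ge e^{-(\pi^2/8-1)x^2}\ge1-\frac{x^2}4.$$

As $1-3/\pi>0.045$, on $[0,1]$ we have $F\ge F_0$, where $F_0(x)=(0.18-x^2)/\{4(1+x^2)\}$. Hence

$$N(1)\ge\int_0^1(1-x^2)F_0\,dx=\frac14\Big[1.18\Big(\frac\pi2-1\Big)-\frac23\Big]>0.0017.$$

For $u\le1$, the ratio $(u-x^2)_+/(1-x^2)$ is nonnegative and nonincreasing in $x$. The function $F_0$ changes sign once, from positive to negative. The positivity of the last integral therefore gives $N(u)\ge0$.

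For $u\ge1$,

$$N'(u)=\frac2\pi\arctan\sinh\frac{\pi\sqrt u}2-\frac34.$$

This is increasing, with $N'(1)>-0.012$ and $N'(1.1)>0$. So $N(u)>0.0017-0.0012>0$. ∎

### Proof of Theorem 5

Since $B=0$, we may realize $\hat\varepsilon$ as a function of $R$, $J$, $\mathbf v$ and its randomization, and $\varepsilon$ as a function of $C$, $V$, $\Xi$ and $Z_2$. The variables other than $R$ and $C$ are independent of one another and of $(R,C)$.

For square-integrable $f(\hat\varepsilon)$ and $g(\varepsilon)$, averaging over those variables gives functions $\bar f(R)$ and $\bar g(C)$. They have the same covariance as $f(\hat\varepsilon)$ and $g(\varepsilon)$, and no larger variances. Lemma 4, applied to $X=d/\sqrt\tau$, proves (15).

For the lower bounds, take Case K with $\sigma_0=\sigma_1=1$, $n_0=n_1$ and $\hat\varepsilon=\Phi(-T/2)$.

If $p=1$, then $\hat\varepsilon$ determines $R$, and $\varepsilon<1/2$ exactly when $C=1$. Hence $\rho^*(\hat\varepsilon,\varepsilon)\ge\rho^*(R,C)$. By Lemma 4, this tends to $\sqrt{1-\pi/4}$ as $n\to\infty$.

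Next fix $\Delta$, and let $n,p\to\infty$ with $\tau p=4p/n\to\Delta^2$. The variable $Z'=(Y-p+1)/\sqrt{2(p-1)}$ is asymptotically standard normal and is independent of $Z_1$. By (4), up to deterministic centerings and $o_P(\sqrt\tau)$ terms,

$$R^2=\sqrt\tau\,\Delta\,(2Z_1+\sqrt2Z'),\qquad \log\frac{C^2}{1-C^2}=\frac{\sqrt\tau}\Delta\,(2Z_1-\sqrt2Z').$$

Also $R^2\to2\Delta^2$ and $C\to1/\sqrt2$ in probability, and $\varepsilon=\Phi(-\Delta C/2)+O_P(1/n)$. By the delta method, the centered pair $(\hat\varepsilon,\varepsilon)$, multiplied by $\sqrt n$, has a nondegenerate normal limit with correlation $(4-2)/(4+2)=1/3$. Truncate both coordinates continuously at a fixed level, pass to the limit, and then let the level grow. This gives $\liminf\rho^*(\hat\varepsilon,\varepsilon)\ge1/3$. ∎
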